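\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\On}{\mathrm{O}}
\newcommand{\Dop}{\mathcal{D}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

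\title{An order barrier for synchronization via compactification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronization via contraction maps each measurement from a Cartan motion group into a compact group, synchronizes there, and maps each estimate back. Its back map has Lipschitz constant of order $\lambda$, and it leaves a bias of order $\lambda^{-2}$ on clean data. For the irreducible Cartan motion groups, we determine how far this bias can be reduced by changing the compact group and both maps. The maps are fixed in advance, and the error is the worst case over clean trees of radius one with any number of edges. For $\SE(d)$ and compact Lie groups of dimension at most $D$, where $D\ge\dim \SE(d)$, the optimal bias is of order $\lambda^{-e}$. Here $e=2\lfloor D/\dim \SE(d)\rfloor$ for $d=2$ and $d\ge4$, and $e=\lfloor D/3\rfloor$ for $d=3$. The lower bound assumes nothing about the forward map, and it is attained by extrapolating several contractions. When the compact problem is solved to accuracy $\eta$, the optimal error is of order $\eta^{e/(e+1)}$, with no regularity assumption on either map.
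\end{abstract}

\section{Introduction} \label{sec:intro}

In synchronization over a group, one observes ratios $g_ig_j^{-1}$ along the edges of a graph and seeks the elements $g_1,\ldots,g_n$, up to a common right factor. Over compact groups there are efficient and robust solvers, see e.g., \cite{singer,wang}. Many applications, however, involve the non-compact group $\SE(d)$ of rigid motions, which is the basic example of a Cartan motion group $G_0=K\ltimes V$.

\"Ozye\c{s}il, Sharon and Singer \cite{oss} reduce this non-compact problem to a compact one. They apply a contraction map $\Psi_\lambda$ \cite{dooley,inonu} to every measurement, call a solver over a compact group, and apply $\Psi_\lambda^{-1}$ to every estimate. The map $\Psi_\lambda$ shrinks translations by a factor $\lambda$ and is a homomorphism only up to $\mathcal{O}(\lambda^{-2})$, so the method is biased even on clean data \cite[Subsection 4.2]{oss}. Increasing $\lambda$ reduces the bias, but the back map then magnifies the errors of the compact solver by a factor of order $\lambda$. A second compactification in \cite{oss}, based on the polar decomposition, obeys the same quadratic estimate. This raises the question of whether the exponent $2$ belongs to these two maps or to the reduction itself.

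Other approaches to rigid motion synchronization include spectral methods \cite{arrigoni}, semidefinite relaxation \cite{rosen}, dual quaternions \cite{hadi,zhao}, and linear initialization \cite{holmes}. They do not use a compact solver as a black box on the mapped measurements, so the question does not arise for them. Compactification has also been used in image processing \cite{bendory}. We are not aware of an earlier compactification of order higher than two, or of a lower bound that covers all compactifications. Stability theorems for approximate representations, such as \cite{kazhdan}, do not apply directly, since a forward map need not be close to a homomorphism for its products to be decodable.

We show that the best exponent is governed by the dimension of the compact group. We allow any compact Lie group $H$, any forward map $\Psi\colon G_0\to H$, and any $\lambda$-Lipschitz back map, all chosen before the data. We test them on clean trees in which the measurements along each path from the root have total size at most one. On such data the compact problem has an exact solution, so the choice of solver plays no role. If $G_0$ is the contraction of a simple compact group, and $D\ge \dim G_0$, then the best bias with $\dim H\le D$ is of order
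\[ \lambda^{-2\lfloor D/\dim G_0\rfloor}. \]
This covers $\SE(2)$ and $\SE(d)$ for $d\ge4$. For these groups the exponent of \cite{oss} cannot be improved until the dimension is doubled, and each further copy of the compact group adds exactly two orders. The remaining irreducible Cartan motion groups have the form $K\ltimes\fr k$, and for them the exponent is $\lfloor 2D/\dim G_0\rfloor$. In particular, $\SE(3)$ has a third order scheme over $\SO(3)^3$, and none over a group of dimension less than nine.

The matching construction is Richardson extrapolation \cite{richardson} applied to the contraction parameter. The main work is the lower bound. For every forward map, even a non-measurable one, we find a short chain of measurements that almost closes up in $H$ and stays open in $G_0$. The proof first replaces $\Psi$ by a normed Lie algebra, with constants independent of $\Psi$. It then equips this algebra with an action of the Lie algebra of $K$, and counts the nonzero eigenvalues of an associated Hermitian operator. The first two steps adapt classical ideas, namely the ball--box theorem of Nagel, Stein and Wainger \cite{nsw} (see \cite{street} for uniform versions) and the stability of semisimple subalgebras \cite{page}. We prove the forms that we need.

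Section~\ref{sec:background} fixes the setting and states the results. Section~\ref{sec:upper} presents the extrapolated algorithm. Section~\ref{sec:lower} constructs the chains, and Section~\ref{sec:application} turns them into lower bounds for synchronization. It also shows that, for $\SE(d)$, the bias can be removed entirely on trees of bounded depth by using a large enough compact group. Three auxiliary lemmas are proved in the appendix.

\section{Compactification schemes -- background and main results} \label{sec:background}

All compact groups below are closed groups of unitary matrices, and $\norm{\cdot}$ denotes the Frobenius norm.

\subsection{Irreducible Cartan motion groups} \label{subsec:groups}

Irreducible compact symmetric pairs come in two types \cite[Chapter VIII]{helgason}, and we divide their motion groups accordingly.
\begin{enumerate}
\item[] \textbf{Type I.} The group $G$ is compact with a simple Lie algebra $\fr g$, and $\theta$ is an involutive automorphism of $G$ that is nontrivial on $\fr g$. The group $K$ is an open subgroup of the fixed points of $\theta$. We write $\fr g=\fr k\oplus\fr p$ for the $\pm1$ eigenspaces, and set $V=\fr p$.
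\item[] \textbf{Type II.} The group $K$ is compact with a simple Lie algebra $\fr k$, and $V$ is a copy of $\fr k$. This case arises from $K\times K$ and the involution that exchanges the factors.
\end{enumerate}
In both cases $G_0=K\ltimes V$, with product $(k,v)(k',v')=(kk',\,v+kv'k^{-1})$ and identity $\one$. We call these groups \emph{irreducible}. In the Lie algebra $\fr g_0=\fr k\oplus V$ we have $[V,V]=0$.

\begin{example}
The group $\SE(d)$ arises from $G=\SO(d+1)$, where $\theta$ is conjugation by $\operatorname{diag}(I_d,-1)$. It is of type I for $d=2$ and $d\ge4$, whereas $\SE(3)=\SO(3)\ltimes\fr{so}(3)$ is of type II. The matrix motion group $(\On(d)\times \On(\ell))\ltimes\R^{d\times\ell}$ considered in \cite{oss} is of type I when $d+\ell=3$ or $d+\ell\ge5$.
\end{example}

We recall the structure of type I, see \cite[Chapter X]{helgason} or \cite[Proposition 8.6]{kac}. The action of $\fr k$ on $\fr p$ is faithful, and one of two cases holds. Either $\fr k$ is semisimple and $\fr p_\C$ is irreducible, or the center of $\fr k$ is a line $\R z$ and $\fr p_\C$ is the sum of two irreducible modules on which $z$ acts by $\ii$ and $-\ii$. In particular, $\fr g_0$ has trivial center, as it also does in type II.

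\begin{lemma} \label{lem:multfree}
In type I, the irreducible $\fr k$-summands of $\fr g_\C$ are pairwise non-isomorphic.
\end{lemma}
\begin{proof}
The summands of $\fr k_\C$ are the complexified minimal ideals of $\fr k$, and they are pairwise non-isomorphic. If $\fr k$ has a center, the eigenvalue of $z$ distinguishes the other two summands from these and from each other. Otherwise, suppose that $\fr p$ is isomorphic to a simple ideal of $\fr k$. By faithfulness this ideal is $\fr k$, so there is an equivariant isometry $\iota\colon\fr k\to\fr p$. For $x,y,w\in\fr k$,
\[ \langle[\iota x,\iota y],w\rangle=\langle\iota y,[w,\iota x]\rangle=\langle y,[w,x]\rangle=\langle[x,y],w\rangle . \]
Hence $[\iota x,\iota y]=[x,y]$, and $\{x+\iota x\}$ is a nonzero proper ideal of $\fr g$, a contradiction.
\end{proof}

\subsection{Schemes and their error}

The size of $g=(k,v)$ is $|g|=(\norm{k-I}^2+\norm{v}^2)^{1/2}$. It satisfies $|g^{-1}|=|g|$ and $|gg'|\le|g|+|g'|$. Thus $\dist(g,g')=|g(g')^{-1}|$ is a metric that is invariant under right multiplication. It is related to the hybrid metric $d_{\mathrm{hyb}}(g,g')=(\norm{k-k'}^2+\norm{v-v'}^2)^{1/2}$ of \cite{oss} by
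\begin{equation} \label{eqn:metrics}
|\dist(g,g')-d_{\mathrm{hyb}}(g,g')|\le2\norm{v'}\,\norm{k-k'} .
\end{equation}

A \emph{scheme} consists of a compact group $H$, a forward map $\Psi\colon G_0\to H$, and a back map $\Theta$ from a subset of $H$ to $G_0$. It is used as in \cite[Algorithm 1]{oss}. Each oriented edge $(i,j)$ carries a measurement $g_{ij}$, a solver finds $Q_i\in H$ with $Q_iQ_j^{-1}\approx\Psi(g_{ij})$, and the estimates are $\hat g_i=\Theta(Q_i)$. We say that $\Theta$ is $\lambda$-Lipschitz if $\dist(\Theta(Q),\Theta(Q'))\le\lambda\norm{Q-Q'}$ on its domain. The error is
\[ \err=\inf_{g\in G_0}\Big(\frac1n\sum_{i=1}^n\dist(\hat g_ig,g_i)^2\Big)^{1/2}, \]
and it is infinite if some $Q_i$ lies outside the domain of $\Theta$.

An instance is \emph{clean} if $g_{ij}=g_ig_j^{-1}$ on every edge. We normalize $g_1=\one$. A \emph{clean tree of radius one} is a clean instance on a tree in which the sizes $|g_{ij}|$ sum to at most one along every path that starts at vertex $1$. The number of edges is unrestricted. On such a tree $|g_i|\le1$, so by \eqref{eqn:metrics} our error is within a factor $3$ of the root mean squared error used in \cite{oss}. On any tree, the equations $Q_iQ_j^{-1}=\Psi(g_{ij})$ have an \emph{exact solution}, unique up to a global alignment $Q_i\mapsto Q_iQ$.

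\subsection{The order barrier}

For an irreducible Cartan motion group $G_0$, define
\[ e(D)=\begin{cases} 2\lfloor D/\dim G_0\rfloor & \text{in type I},\\ \lfloor 2D/\dim G_0\rfloor & \text{in type II}. \end{cases} \]

\begin{theorem} \label{thm:bias}
Let $G_0$ be an irreducible Cartan motion group.
\begin{enumerate}[(a)]
\item Let $H$ be a compact group with $\dim H\le D$. There is $c=c(G_0,H)>0$ with the following property. For every $\lambda\ge1$ and every map $\Psi\colon G_0\to H$, there is a clean tree of radius one on which
\[ \err\ge c\,\lambda^{-e(D)} \]
for every $\lambda$-Lipschitz back map and every exact solution of the compact problem.
\item Let $D\ge\dim G_0$. There are a compact group $H$ with $\dim H\le D$ and a constant $C$ such that, for every $\lambda\ge C$, some scheme over $H$ with a $\lambda$-Lipschitz back map satisfies
\[ \max_i\dist(\hat g_i,g_i)\le C\lambda^{-e(D)} \]
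on every clean tree of radius one, for the exact solution with $Q_1=I$.
\end{enumerate}
\end{theorem}

Part (a) covers every exact solution, so optimizing the global alignment, as proposed in \cite{oss}, does not avoid the barrier. The Lipschitz condition can also be dropped if the solver has finite accuracy. We call $\tilde Q_1,\ldots,\tilde Q_n\in H$ an \emph{$\eta$-perturbation} of a solution if $\norm{\tilde Q_i-Q_i}\le\eta$ for all $i$.

\begin{theorem} \label{thm:precision}
Let $G_0$ be an irreducible Cartan motion group, and write $e=e(D)$.
\begin{enumerate}[(a)]
\item Let $H$ be a compact group with $\dim H\le D$. There is $c=c(G_0,H)>0$ such that, for every $0<\eta\le1$ and every scheme over $H$, there is a clean tree of radius one on which each exact solution has an $\eta$-perturbation with $\err\ge c\,\eta^{e/(e+1)}$.
\item Let $D\ge\dim G_0$. There are a compact group $H$ with $\dim H\le D$ and a constant $C$ such that, for every sufficiently small $\eta>0$, some scheme over $H$ has $\err\le C\eta^{e/(e+1)}$ on every clean tree of radius one, for every $\eta$-perturbation of the exact solution with $Q_1=I$.
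\end{enumerate}
\end{theorem}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $G_0$ and $H$, with their matrix realizations. They may change from line to line.

\section{Synchronization via several contractions} \label{sec:upper}

\subsection{The algorithm}

Put $E_t(k,v)=\exp(tv)k$. This matrix lies in $G$ in type I, where $E_{1/\lambda}$ is the contraction $\Psi_\lambda$ of \cite{oss}, and it lies in $K$ in type II. We have $E_t(g^{-1})=E_t(g)^{-1}$, and in type I also $\theta(E_t(g))=E_{-t}(g)$.

Let $e=e(D)\ge2$. Fix distinct nonzero numbers $\alpha_1,\ldots,\alpha_e\in[-1,1]$ with
\begin{equation} \label{eqn:nodes}
\sum_{a=1}^e\frac1{\alpha_a}=0 .
\end{equation}
In type I we take $r=e/2$, $\alpha_a=-\alpha_{r+a}=a/r$ for $a\le r$, and $H=G^r$. In type II we take $r=e$, $\alpha_a=1/a$ for $a<e$, $\alpha_e=-2/(e(e-1))$, and $H=K^r$. In both cases $H$ is realized by block diagonal matrices and $\dim H\le D$.

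Given $\Lambda\ge1$, set $t_a=\alpha_a/\Lambda$ and $\Psi=(E_{t_1},\ldots,E_{t_r})$. For $Q=(Q^{(1)},\ldots,Q^{(r)})\in H$, let $P_Q$ be the matrix polynomial of degree less than $e$ with $P_Q(t_a)=Q^{(a)}$ for all $a\le e$. In type I, the missing values are defined by $Q^{(r+a)}=\theta(Q^{(a)})$. The back map is
\begin{equation} \label{eqn:backmap}
\Theta(Q)=(\hat k,\hat v),\qquad \hat k=\operatorname{pr}_K\big(P_Q(0)\big),\qquad \hat v=\operatorname{pr}_V\big(P_Q'(0)\hat k^{-1}\big),
\end{equation}
where $\operatorname{pr}$ denotes the nearest point projection. It is defined whenever $P_Q(0)$ lies in a fixed closed tubular neighborhood of $K$, on which $\operatorname{pr}_K$ is Lipschitz. Algorithm~\ref{alg:extrapolation} lists the steps.

\begin{algorithm}[ht]
\caption{Synchronization via extrapolated contractions}
\label{alg:extrapolation}
\begin{algorithmic}[1]
\REQUIRE Measurements $\{g_{ij}\}\subset G_0$, a scale $\Lambda$, and a solver over $G$ (type I) or $K$ (type II).
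\ENSURE Estimates $\hat g_1,\ldots,\hat g_n$.
\FOR{$a=1,\ldots,r$}
\STATE $\{Q_i^{(a)}\}\gets\operatorname{Solve}(\{E_{t_a}(g_{ij})\})$, aligned so that $Q_1^{(a)}=I$
\ENDFOR
\RETURN $\hat g_i=\Theta(Q_i^{(1)},\ldots,Q_i^{(r)})$, $i=1,\ldots,n$, with $\Theta$ of \eqref{eqn:backmap}.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the bias}

The algorithm applies to any connected graph. We call a solver \emph{regular} if, with the alignment $Q_1=I$, it is exact on consistent data, is smooth near consistent data, and in type I commutes with $\theta$.

\begin{example}[The spectral method]
On a connected graph with positive weights, the spectral method over $\SO(N)$ or $\On(N)$ with polar rounding is regular, when $\theta$ is conjugation by an orthogonal matrix. Indeed, on consistent data the top $N$ eigenvalues are separated from the rest, and the blocks of an orthonormal eigenbasis are positive multiples of orthogonal matrices. So both the eigenspace and the rounding vary smoothly. The alignment removes the dependence on the basis, and all steps commute with conjugation.
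\end{example}

\begin{prop} \label{prop:upper}
The map \eqref{eqn:backmap} is $C\Lambda$-Lipschitz. On every clean connected instance, Algorithm~\ref{alg:extrapolation} with a regular solver satisfies $\max_i\dist(\hat g_i,g_i)=\mathcal{O}(\Lambda^{-e})$ as $\Lambda\to\infty$. The estimate is uniform over all clean trees of radius one.
\end{prop}
\begin{proof}
By Lagrange's formula, $P_Q(0)$ and $P_Q'(0)/\Lambda$ are linear combinations of the $Q^{(a)}$ whose coefficients do not depend on $\Lambda$. Hence $\hat k$ is $C$-Lipschitz, $\hat v$ is $C\Lambda$-Lipschitz, and $\norm{\hat v}\le C\Lambda$. The first claim follows from \eqref{eqn:metrics}.

Let $F(t)$ be the output of the solver at vertex $i$ for the data $E_t(g_{jl})$, and write $g_i=(k_i,v_i)$. At $t=0$, these data have the same value and first derivative as the consistent data $E_t(g_j)E_t(g_l)^{-1}$. Therefore $F$ is smooth near $0$, and
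\[ F(0)=k_i,\qquad F'(0)=v_ik_i . \]
In type I we have $F(-t)=\theta(F(t))$. So in both types, $P=P_{Q_i}$ interpolates $F$ at all $e$ nodes.

Write $F(t)=p(t)+Bt^e+\mathcal{O}(|t|^{e+1})$ with $\deg p<e$, and let $\omega(t)=\prod_a(t-t_a)$. Interpolation reproduces $p$ and replaces $t^e$ by $t^e-\omega(t)$. Here $|\omega(0)|\le\Lambda^{-e}$, and $\omega'(0)=0$ by \eqref{eqn:nodes}. The remainder contributes $\mathcal{O}(\Lambda^{-e-1})$ to $P(0)$ and $\mathcal{O}(\Lambda^{-e})$ to $P'(0)$. Consequently,
\[ P(0)=k_i+\mathcal{O}(\Lambda^{-e}),\qquad P'(0)=v_ik_i+\mathcal{O}(\Lambda^{-e}), \]
which proves the second claim. On a tree of radius one, $F$ is a product of factors $E_t(k,v)$ with $\sum\norm v\le1$. The Leibniz rule gives $\norm{F^{(s)}(t)}\le1$ for all $s\ge1$ and all real $t$, so the constants are uniform.
\end{proof}

Taking $\Lambda=\lambda/C$ proves Theorem~\ref{thm:bias}(b). For small $\eta$ and large $\Lambda$, an $\eta$-perturbation of the solution stays in the domain of $\Theta$ and has error at most $C(\Lambda^{-e}+\Lambda\eta)$. Taking $\Lambda=\eta^{-1/(e+1)}$ proves Theorem~\ref{thm:precision}(b).

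The original method of \cite{oss} attains the case $e=2$ as well. Its back map $\exp(p)k\mapsto(k,\lambda p)$ is $\mathcal{O}(\lambda)$-Lipschitz near $K$, by \eqref{eqn:metrics}. If we write its output on a tree as $\exp(p(t))k(t)$ with $t=1/\lambda$, the Cartan involution shows that $p$ is odd and $k$ is even. Its bias is therefore $\mathcal{O}(\lambda^{-2})$.

\section{The limits of compactification} \label{sec:lower}

Fix a compact group $H$ with Lie algebra $\fr h$, put $e=e(\dim H)$, and let $\Psi\colon G_0\to H$ be any map. For $t\ge0$, let $W_t\subset H\times G_0$ be the set of all finite products
\[ (\Psi(a_1),a_1)^{\pm1}\cdots(\Psi(a_m),a_m)^{\pm1},\qquad a_1,\ldots,a_m\in G_0,\quad \sum_j|a_j|\le t . \]
Such a pair records the product of a chain of measurements in both groups. This section proves the following.

\begin{theorem} \label{thm:collision}
There is $c=c(G_0,H)>0$ such that, for every $\Psi$ and every $0<\eta\le1$, some $(h,g)\in W_1$ satisfies
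\[ \norm{h-I}\le\eta\qquad\text{and}\qquad |g|\ge c\,\eta^{e/(e+1)} . \]
\end{theorem}

\begin{example} \label{exm:so3}
The contraction of $\SE(2)$ sends the two coordinate translations to $P_1,P_2\in\fr{so}(3)$, which satisfy
\[ \lambda^{-2}P_2+[P_1,[P_1,P_2]]=0 . \]
In the Lie algebra of $\SE(2)$, the same expression is a translation of size about $\lambda^{-2}$. We will find such an expression for every $\Psi$, and realize it by a chain of total size at most one.
\end{example}

\subsection{From an arbitrary map to a normed Lie algebra}

Define the \emph{cost} of $a\in H\times G_0$ by $L(a)=\inf\{t : a\in\overline{W_t}\}$. This function is lower semicontinuous, and it satisfies $L(a^{-1})=L(a)$ and $L(ab)\le L(a)+L(b)$. For $x\in\fr g_0$ we have $|\exp x|\le m|\exp(x/m)|$ for all $m$, and so $|\exp x|\le\norm x$.

The first lemma provides a substitute for the derivative of $\Psi$. Its proof is modeled on that of the closed subgroup theorem.

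\begin{lemma} \label{lem:lift}
For every $x\in\fr g_0$ there is $\psi\in\fr h$ with $L(\exp s(\psi,x))\le|s|\norm x$ for all $s\in\R$.
\end{lemma}
\begin{proof}
The set $H_0=\{h : L(h,\one)=0\}$ is a closed subgroup of $H$. Let $\fr h_0$ be its Lie algebra. Along a subsequence, $h_m=\Psi(\exp(x/m))$ converges, and the limit lies in $H_0$ by lower semicontinuity. For large $m$ we can thus write $h_m=\exp(\xi_m)b_m$, with $b_m\in H_0$, $\xi_m\perp\fr h_0$ and $\xi_m\to0$. The element $a_m=(\exp\xi_m,\exp(x/m))$ has cost at most $\norm x/m$.

Suppose that $m\norm{\xi_m}\to\infty$ along a further subsequence. We may assume that $\xi_m/\norm{\xi_m}$ converges to a unit vector $\xi\perp\fr h_0$. For $s>0$, the power of $a_m$ with exponent $\lfloor s/\norm{\xi_m}\rfloor$ tends to $(\exp s\xi,\one)$, and its cost tends to $0$. Then $\xi\in\fr h_0$, which is impossible. Hence $m\xi_m$ has a limit point $\psi$, and the powers $a_m^{\lfloor sm\rfloor}$ give the claim.
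\end{proof}

The next two lemmas are proved in Appendix~\ref{app:proofs}. The first is a uniform ball--box statement. The second groups eigenvalues in a way that respects the bracket.

\begin{lemma} \label{lem:ballbox}
Let $\fr e$ be a subalgebra of the Lie algebra of a Lie group, with a Euclidean norm and $\dim\fr e\le D_0$. Let $X_1,\ldots,X_p\in\fr e$ satisfy $\opn{\ad X_i}\le M$, where $\ad$ acts on $\fr e$. Then the subalgebra $\fr l$ that they generate has a norm $\norm{\cdot}_*$ with $\norm{X_i}_*\le1$ and
\begin{equation} \label{eqn:adapted}
\opn{\ad Z}\le C\norm Z_*,\qquad \norm{[Z,Z']}_*\le C\norm Z_*\norm{Z'}_*\qquad (Z,Z'\in\fr l).
\end{equation}
Moreover, if $\norm Z_*\le1$, then $\exp Z$ is a product of at most $C$ factors $\exp(sX_i)$ with $|s|\le1$. The constant $C$ depends only on $D_0$, $p$ and $M$.
\end{lemma}

\begin{lemma} \label{lem:clusters}
Let $\fr e$ be a real Lie algebra with $\dim\fr e\le D_0$, let $Y\in\fr e$, and suppose that the spectrum of $\ad Y$ lies in $\ii[-M,M]$. Let $\Gamma$ be $\{0\}$ or $\Z$. There is $\delta\in[3^{-D_0-2},1/9]$ with the following property. For $j\in\Gamma$, let $\fr e_j\subset\fr e_\C$ be the sum of the generalized eigenspaces of $\ad Y$ for the eigenvalues within $\delta$ of $\ii j$. Then $[\fr e_j,\fr e_{j'}]\subset\fr e_{j+j'}$. The spectral projection $\Pi_j$ onto $\fr e_j$ is a polynomial in $\ad Y$ of degree less than $D_0$, with coefficients bounded in terms of $D_0$ and $M$.
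\end{lemma}

We apply these lemmas to $\fr e=\fr m\oplus\fr g_0$, where $\fr m$ is a subalgebra of $\fr h$. Every $\ad Y$ then has imaginary spectrum. Indeed, it is skew symmetric on $\fr m$, and on $\fr g_0$ it is block triangular with skew symmetric diagonal blocks.

The vectors $\psi$ of Lemma~\ref{lem:lift} can be arbitrarily large, so Lemma~\ref{lem:ballbox} does not yet give constants independent of $\Psi$. We remove the fast directions by passing to smaller subalgebras.

\begin{prop} \label{prop:linear}
There are subalgebras $\fr m\subset\fr h$ and $\fr l\subset\fr m\oplus\fr g_0$, a norm $\norm\cdot_*$ on $\fr l$ satisfying \eqref{eqn:adapted}, and a linear map $S\colon\fr g_0\to\fr l$ such that
\begin{gather}
Sx=(\phi x,x),\qquad\norm{Sx}_*\le C\norm x, \label{eqn:section}\\
L(\exp Z)\le\tfrac12\quad\text{whenever }\norm Z_*\le1 . \label{eqn:cheap}
\end{gather}
The constants do not depend on $\Psi$.
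\end{prop}
\begin{proof}
Let $x_1,\ldots,x_p$ be an orthonormal basis of $\fr g_0$. Put $D_0=\dim H+p$ and $M=\max(1,\max_i\opn{\ad x_i})$. Let $0<\varepsilon\le1$. Until we fix $\varepsilon$, no constant depends on it.

For a subalgebra $\fr m\subset\fr h$ and vectors $X_i=(\psi_i,\varepsilon x_i)\in\fr m\oplus\fr g_0$, set $A=\max(1,\max_i\opn{\ad_{\fr m}\psi_i})$. We maintain the condition
\begin{equation} \label{eqn:invariant}
L(\exp sX_i)\le B\varepsilon/A\qquad\text{for }|s|\le1/A .
\end{equation}
By Lemma~\ref{lem:lift}, we can start with $\fr m=\fr h$ and $B=1$. Whenever \eqref{eqn:invariant} holds, Lemma~\ref{lem:ballbox} applied to the vectors $X_i/A$ gives a normed algebra $\fr l$ with \eqref{eqn:adapted}, with $\norm{X_i}_*\le A$, and with
\begin{equation} \label{eqn:unitball}
L(\exp Z)\le CB\varepsilon/A\qquad\text{for }\norm Z_*\le1 .
\end{equation}

Suppose that $A>3^{D_0+2}M$. Choose $j$ with $\opn{\ad_{\fr m}\psi_j}=A$, and apply Lemma~\ref{lem:clusters} to $Y=X_j/A$ with $\Gamma=\{0\}$. On $\fr m$, the operator $\ad Y$ has the eigenvalue $\ii$. On $\fr g_0$, its eigenvalues have modulus at most $M/A<\delta$. The real projection $\Pi_0$ is therefore the identity on $\fr g_0$, and it maps $\fr m$ onto a \emph{proper} subalgebra $\fr m'$. Put $X_i'=\Pi_0X_i=(\psi_i',\varepsilon x_i)$.

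Since $\Pi_0$ is a polynomial in $\ad Y$ with bounded coefficients, $X_i'\in\fr l$ and $\norm{X_i'}_*\le CA$. By \eqref{eqn:adapted}, the new value $A'$ of $A$ is at most $CA$. For $|s|\le1/A'$, we can thus split $\exp sX_i'$ into at most $CA/A'$ equal factors, each covered by \eqref{eqn:unitball}. This shows that \eqref{eqn:invariant} holds for $\fr m'$ and the $X_i'$, with $CB$ in place of $B$.

The dimension drops at each step. After at most $\dim H$ steps we have $A\le3^{D_0+2}M$, and $B$ is bounded independently of $\Psi$ and $\varepsilon$. So one value of $\varepsilon$, depending only on $G_0$ and $H$, turns \eqref{eqn:unitball} into \eqref{eqn:cheap}. Finally, set $Sx_i=X_i/\varepsilon$.
\end{proof}

We note one consequence of \eqref{eqn:adapted}. The algebra $\fr m$ is the orthogonal sum of its center and the semisimple algebra $[\fr m,\fr m]$. Let $\psi^{\circ}$ denote the component of $\psi$ in the latter. Then
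\begin{equation} \label{eqn:dominates}
\norm{\psi^{\circ}}+\norm x\le C\norm{(\psi,x)}_*\qquad\text{for }(\psi,x)\in\fr l .
\end{equation}
Indeed, $\ad$ is injective on $\fr g_0$ and on $[\fr m,\fr m]$. The constant is uniform in $\fr m$, because $\fr u(N)$ has only finitely many conjugacy classes of semisimple subalgebras.

\subsection{Restoring the symmetry}

The contraction maps are equivariant under $K$, but an arbitrary $\Psi$ is not. We now show that $S$ can nevertheless be chosen equivariant. We use the following uniform version of Levi's theorem, proved in Appendix~\ref{app:levi}.

\begin{lemma} \label{lem:levi}
Let $\fr s$ be a semisimple Lie algebra. Let $\mathcal B$ be a compact set of Lie brackets on $\fr s\oplus\R^q$, for each of which the projection onto $\fr s$ is a homomorphism. Then, for every bracket in $\mathcal B$, this projection has a homomorphic right inverse whose norm is bounded in terms of $\mathcal B$.
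\end{lemma}

\begin{prop} \label{prop:equivariant}
In Proposition~\ref{prop:linear}, the map $S$ can be chosen so that the following also holds. There are a subalgebra $\fr n\subset\fr m$ and an action of $\fr k$ on $\fr n$ by derivations, such that $\phi$ maps $\fr g_0$ into $\fr n$ and is $\fr k$-equivariant.
\end{prop}
\begin{proof}
Let $\pi\colon\fr l\to\fr g_0$ be the projection, which is bounded by \eqref{eqn:dominates}, and let $\fr s=[\fr k,\fr k]$. Choose coordinates on $\ker\pi$ in which $\norm\cdot_*$ is within a constant factor of the Euclidean norm. They identify $\pi^{-1}(\fr s)=S\fr s\oplus\ker\pi$ with $\fr s\oplus\R^q$, where $q\le\dim H$, and the structure constants are bounded by $C$. Lemma~\ref{lem:levi} gives a homomorphism $\sigma\colon\fr s\to\fr l$ with $\pi\sigma=\mathrm{id}$ and $\norm{\sigma w}_*\le C\norm w$.

The simply connected group with Lie algebra $\fr s$ is compact. It acts on $\fr l$ through $\ad\circ\,\sigma$ and on $\fr g_0$ through $\ad$, and $\pi$ intertwines these actions. Each of its elements is the exponential of a vector of bounded length, so by \eqref{eqn:adapted} it acts on $\fr l$ with norm at most $C$. Averaging $S$ over this group preserves \eqref{eqn:section} and gives
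\[ S[w,x]=[\sigma w,Sx]\qquad(w\in\fr s,\ x\in\fr g_0). \]
If $\fr k=\fr s$, we take $\fr n=\fr m$ with the action $\ad\circ\,\sigma$, and we are done.

Otherwise $\fr k=\fr s\oplus\R z$, and $\ad z$ is diagonalizable on $(\fr g_0)_\C$ with eigenvalues $0,\pm\ii$. The element $Y=Sz$ commutes with $\sigma(\fr s)$. Apply Lemma~\ref{lem:clusters} to $Y$ with $\Gamma=\Z$. The graded subalgebra $\bigoplus_j(\fr e_j\cap\fr m_\C)$ is stable under complex conjugation, so it is the complexification of a subalgebra $\fr n\subset\fr m$. Let $z$ act on its $j$th summand by $\ii j$. This defines a derivation of $\fr n$ that commutes with the action of $\fr s$. For $x$ in the $\ii j$-eigenspace of $\ad z$, replace $Sx$ by $\Pi_jSx$. The new map is real, since $\overline{\Pi_j}=\Pi_{-j}$, and it is $\fr k$-equivariant. It takes values in $\fr l$ and satisfies \eqref{eqn:section}, because $\pi Y=z$ and each $\Pi_j$ is a polynomial in $\ad Y$ with bounded coefficients.
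\end{proof}

\subsection{Counting eigenvalues}

We now construct the analogue of the identity in Example~\ref{exm:so3}. For an irreducible complex $\fr k$-module $U'$, let $\mu(U')=\dim\Hom_{\fr k}(U',\fr n_\C)$. The sum of $\mu(U')\dim U'$ over pairwise non-isomorphic modules is at most $\dim H$. We choose a unitary $\fr k$-module $U$, skew Hermitian operators $T(v)$ on $U$ that depend linearly and equivariantly on $v\in V$, and an equivariant map $J\colon U\to\fr k_\C$.

In type I, Lemma~\ref{lem:multfree} shows that some irreducible summand of $\fr g_\C$ has $\mu\le\lfloor\dim H/\dim G_0\rfloor=e/2$. Choose irreducible summands $\fr a\subset\fr k_\C$ and $\fr q\subset\fr p_\C$ so that one of them has this property. Let $U=\fr a\oplus\fr q$, let $T(v)$ be the orthogonal compression of $\ad_{\fr g}v$ to $U$, and let $J$ be the projection onto $\fr a$. Each $T(v)$ maps $\fr a$ into $\fr q$ and $\fr q$ into $\fr a$.

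In type II, let $U=\fr k_\C$, $T(v)=\ad_{\fr k}v$ and $J=\mathrm{id}$. Here $U$ is irreducible and $\mu(U)\le\lfloor\dim H/\dim K\rfloor=e$.

Let $\{u_a\}$ be an orthonormal basis of $V$. On linear maps $F\colon U\to(\fr m\oplus\fr g_0)_\C$, define
\[ (\Dop F)(y)=\sum_a\big[Su_a,\,F(T(u_a)y)\big]. \]
This operator splits as $\Dop_{\fr m}\oplus\Dop_0$, according to the two components of $F$. The next lemma shows that the first part is diagonalizable with few eigenvalues, while the second has a nontrivial Jordan block.

\begin{lemma} \label{lem:operator}
\begin{enumerate}[(i)]
\item The operator $\Dop_{\fr m}$ is Hermitian on $\Hom(U,\fr m_\C)$. The subspace $\mathcal W=\Hom_{\fr k}(U,\fr n_\C)$ is invariant and contains $\phi J$, and the rank of $\Dop_{\fr m}$ on $\mathcal W$ is at most $e$.
\item The map $\Dop_0J$ is nonzero and takes values in $V_\C$. Moreover, $\Dop_0^2J=0$.
\end{enumerate}
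\end{lemma}
\begin{proof}
(i) Each term $F\mapsto\ad(\phi u_a)\circ F\circ T(u_a)$ is Hermitian for the Hilbert--Schmidt inner product, because both factors are skew Hermitian. The space $\mathcal W$ is invariant, since $\phi$ and $T$ are equivariant, $\fr k$ acts by derivations, and the tensor $\sum_au_a\otimes u_a$ is invariant. It contains $\phi J$ by Proposition~\ref{prop:equivariant}. In type II, $\dim\mathcal W\le e$. In type I, $\mathcal W$ is the sum of two spaces of dimensions $\mu(\fr a)$ and $\mu(\fr q)$, and $\Dop_{\fr m}$ maps each into the other. Its rank is thus at most $2\min(\mu(\fr a),\mu(\fr q))\le e$.

(ii) The relations $[V,\fr k]\subset V$ and $[V,V]=0$ in $\fr g_0$ give all the claims except $\Dop_0J\ne0$. We first check that $T\ne0$. This is clear in type II. In type I, $T=0$ would imply $[\fr a,\fr q]=0$. As $\bar{\fr a}=\fr a$ and $\fr q+\bar{\fr q}=\fr p_\C$, this contradicts the faithfulness of $\fr k$ on $\fr p$. Since the $T(u_a)$ are skew Hermitian, we can pick $y$ that is not annihilated by all of them, with $y\in\fr q$ in type I. Viewing $y$ as an element of $V_\C$, we get in both types
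\[ \langle(\Dop_0J)(y),y\rangle=-\sum_a\norm{T(u_a)y}^2\ne0 . \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collision}]
By Lemma~\ref{lem:operator}(ii), there is $y\in U$ for which $v_0=\operatorname{Re}(\Dop_0J)(y)$ is a unit vector of $V$. There are finitely many possible modules $U$, and $\Dop_0$ depends only on $U$. We may therefore assume $\norm y\le C$.

Put $\Lambda=\eta^{-1/(e+1)}\ge1$, and define the polynomial
\[ f(t)=t\prod_{\nu}\Big(1-\frac t\nu\Big), \]
where $\nu$ runs over the distinct eigenvalues of $\Dop_{\fr m}$ on $\mathcal W$ with $|\nu|>1/\Lambda$. There are at most $e$ of them. Hence $\deg f\le e+1$, and the absolute values of the coefficients of $f$ sum to at most $(2\Lambda)^e$. Also, $f$ vanishes at $0$ and at these eigenvalues, and $|f|\le2^e/\Lambda$ at the remaining eigenvalues on $\mathcal W$. Consider
\[ Z=\operatorname{Re}\big(f(\Dop)(SJ)\big)(y). \]

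By \eqref{eqn:adapted} and \eqref{eqn:section}, $\Dop$ preserves $\Hom(U,\fr l_\C)$ and has norm at most $C$ there, with respect to $\norm\cdot_*$. So $Z\in\fr l$ and $\norm Z_*\le C\Lambda^e$. By Lemma~\ref{lem:operator}(ii), $f(\Dop_0)J=\Dop_0J$, so $Z=(\xi,v_0)$ for some $\xi\in\fr m$. To bound $\xi$, note that maps with values in the center of $\fr m_\C$ belong to $\ker\Dop_{\fr m}$. By \eqref{eqn:section} and \eqref{eqn:dominates}, the component of $\phi J$ orthogonal to this kernel has norm at most $C$. Since $\phi J\in\mathcal W$, the spectral theorem gives $\norm{f(\Dop_{\fr m})(\phi J)}\le C/\Lambda$. For a suitable constant $C_1$ we conclude that
\[ Z=(\xi,v_0),\qquad\norm\xi\le C_1/\Lambda,\qquad\norm Z_*\le C_1\Lambda^e . \]

Let $s=1/(2C_1\Lambda^e)$. By \eqref{eqn:cheap}, the element $\exp(sZ)$ lies in the closure of $W_1$. Its second component is the translation by $sv_0$, and its first component is within $s\norm\xi\le\eta/2$ of $I$. Any sufficiently close $(h,g)\in W_1$ satisfies $\norm{h-I}\le\eta$ and $|g|\ge s/2=\eta^{e/(e+1)}/(4C_1)$.
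\end{proof}

\section{Application to synchronization} \label{sec:application}

\subsection{From chains to lower bounds}

\begin{proof}[Proof of Theorems~\ref{thm:bias}(a) and~\ref{thm:precision}(a)]
Both claims become weaker as $D$ grows, so we take $D=\dim H$. Let $c_0\le1$ be the constant of Theorem~\ref{thm:collision}, and let $(h,g)\in W_1$ be the pair it provides for a given $\eta$. Place the elements $a_j$ of the corresponding product on the edges of a path, and orient each edge according to the sign of its exponent. If the vertices are $1,\ldots,m$, this gives a clean instance with $g_1=\one$ and $g_m=g$. Every exact solution satisfies $Q_mQ_1^{-1}=h$.

Attach $m$ leaves to each end of the path, by edges that are oriented from the leaf and carry the measurement $\one$. The result is a clean tree of radius one with $3m$ vertices. For a leaf $a$ at vertex $1$ and a leaf $b$ at vertex $m$, we have $Q_a=\Psi(\one)Q_1$ and $Q_b=\Psi(\one)Q_m$. Thus $\norm{Q_a-Q_b}\le\eta$, whereas $\dist(g_a,g_b)=|g|$. By right invariance, every $g'\in G_0$ satisfies
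\[ \dist(\hat g_ag',g_a)+\dist(\hat g_bg',g_b)\ge|g|-\dist(\hat g_a,\hat g_b). \]
All the leaves at one end share the same estimate, and they make up a third of the vertices. Therefore
\begin{equation} \label{eqn:twopoint}
\err\ge\tfrac14\big(c_0\eta^{e/(e+1)}-\dist(\hat g_a,\hat g_b)\big).
\end{equation}

If $\Theta$ is $\lambda$-Lipschitz, choose $\eta=(c_0/2\lambda)^{e+1}$. Then $\dist(\hat g_a,\hat g_b)\le\lambda\eta=\frac12c_0\eta^{e/(e+1)}$, and \eqref{eqn:twopoint} gives $\err\ge\frac{c_0}8(c_0/2\lambda)^e$. This is Theorem~\ref{thm:bias}(a). For an arbitrary $\Theta$, replace $Q_b$ by $Q_a$ at all the leaves of vertex $m$. This is an $\eta$-perturbation with $\hat g_a=\hat g_b$, and \eqref{eqn:twopoint} gives Theorem~\ref{thm:precision}(a).
\end{proof}

\subsection{Notes on trees of bounded depth}

The trees above have bounded radius, but their paths may contain many edges. This feature is essential. The \emph{depth} of a tree is the largest number of edges on a path from vertex $1$.

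\begin{prop} \label{prop:shallow}
For $G_0=\SE(d)$ and every $m\ge1$, there is a scheme over $\SO(d+1)^{2m+1}$ with a Lipschitz back map that has zero error on every clean tree of radius one and depth at most $m$, for the exact solution with $Q_1=I$.
\end{prop}
\begin{proof}
Realize $V$ inside $\fr{so}(d+1)$, so that $v^3=-\frac12\norm v^2v$. We replace the exponential by the Cayley transform,
\[ R_t(k,v)=\big(I+\tfrac t2v\big)\big(I-\tfrac t2v\big)^{-1}k=\Big(I+\frac{tv+t^2v^2/2}{1+t^2\norm v^2/8}\Big)k . \]
Then $R_t(g^{-1})=R_t(g)^{-1}$ and $R_{-t}=\theta\circ R_t$. Let $\Psi=(R_{t_1},\ldots,R_{t_{2m+1}})$ with $t_a=a/(2m+1)$.

Consider at most $2m$ elements of size at most one. Let $g=(k,v)$ be their product, and let $h$ and $F(t)$ be the products of their images under $\Psi$ and $R_t$. Then $F-I=P/\Delta$, where $P$ is a matrix polynomial of degree at most $4m$, and $\Delta$ is an even polynomial with $\Delta(0)=1$ and $1\le\Delta\le(9/8)^{2m}$ on $[-1,1]$. We have $P(0)=k-I$ and $P'(0)=vk$. Since $\norm{F(-t)-I}=\norm{F(t)-I}$, interpolating $P$ at the $4m+2$ nodes $\pm t_a$ gives $|g|\le C_m\norm{h-I}$.

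Now let $(h,g)$ and $(h',g')$ be products of at most $m$ pairs $(\Psi(a),a)^{\pm1}$ with $|a|\le1$. Applying the last bound to their ratio gives $\dist(g,g')\le C_m\norm{h-h'}$. So the rule $\Theta(h)=g$ is well defined and $C_m$-Lipschitz on the set of such $h$. It recovers every vertex of the tree exactly.
\end{proof}

For this forward map, the hard trees of Theorem~\ref{thm:bias}(a) must have depth greater than $m$ once $\lambda\ge C_m$. Thus, for fixed $d$, the depth needed in the lower bound grows at least linearly with $D$.

\section{Conclusion}

For irreducible Cartan motion groups, the best worst-case order of a compactification scheme on clean trees is determined by the dimension allowed for the compact group. The contraction of \cite{oss} has the optimal order for its dimension, and extrapolating several contractions has the optimal order in every larger dimension.

The lower bound concerns a single pass of the reduction, with fixed maps that act on one edge or one vertex at a time. It does not cover forward maps chosen from the data, or iterative refinement, and it makes no claim about performance under random noise. Two questions remain open. One is the optimal order as a function of the matrix size $N$. For $\SE(d)$ with $d$ fixed, our results place it between constant multiples of $N$ and $N^2$. The other is the smallest dimension that allows exact recovery at a given depth, for which Proposition~\ref{prop:shallow} gives a linear upper bound.

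\appendix

\section{Complementary proofs} \label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ballbox}}

\begin{proof}
In this proof, constants depend only on $D_0$, $p$ and $M$. Consider $p$ square matrices of size $D_0$ whose entries are independent indeterminates. Over the polynomial ring in these entries, the products of at most $m$ of the matrices generate a module, and these modules form an ascending chain. By the Hilbert basis theorem, there is $m$ such that every product of $m+1$ factors is a combination of shorter products, with polynomial coefficients. Substitute the matrices of $\ad X_i$ in an orthonormal basis, padded with zeros if necessary. The coefficients are then bounded by $C$.

It follows that the words
\[ X_I=\ad X_{i_1}\cdots\ad X_{i_s}(X_{i_0}),\qquad0\le s\le m, \]
span $\fr l$. Define $\norm Z_*=\min\{\sum_I|c_I| : Z=\sum_Ic_IX_I\}$. Then $\norm{X_i}_*\le1$, and each $\ad X_i$ has norm at most $C$ on $(\fr l,\norm\cdot_*)$. Each $\ad X_I$ is an iterated commutator of at most $m+1$ of these operators. It is therefore bounded both on $\fr e$ and on $(\fr l,\norm\cdot_*)$, which proves \eqref{eqn:adapted}.

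Let $q=\dim\fr l$. As in \cite{nsw}, choose words $X_{I_1},\ldots,X_{I_q}$ whose determinant has the largest absolute value, and use them as a basis to identify $\fr l$ with $\R^q$. By Cramer's rule, every word $X_I$ has coordinates in $[-1,1]$. So the coordinates of any $Z$ are bounded by $\norm Z_*$, and the structure constants are bounded by $C$.

For fixed $q$ and $I_1,\ldots,I_q$, consider all data that consist of a Lie bracket on $\R^q$ with this bound and vectors $X_1,\ldots,X_p\in[-1,1]^q$, such that $X_{I_1},\ldots,X_{I_q}$ is the standard basis. These data form a compact set $\mathcal K$, and at each of its points the $X_i$ generate the algebra.

We use the following form of Chow's theorem, see \cite{krener} or \cite[Section 3.2]{abb}. If $X_1,\ldots,X_p$ generate a Lie algebra of dimension $q$, then every neighborhood of $0$ in $\R^q$ contains a point $s^0$ at which, for suitable indices, the map
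\[ \Phi(s)=\exp(s_1X_{j_1})\cdots\exp(s_qX_{j_q}) \]
has rank $q$. Fix a point of $\mathcal K$. Choose $s^0\in(-1,1)^q$ so small that, for $s$ near $s^0$, we have $\Phi(s)\Phi(s^0)^{-1}=\exp Z(s)$ with $Z(s)$ given by the convergent Baker--Campbell--Hausdorff series. This identity holds in any Lie group whose Lie algebra contains the given one.

The vector $Z(s)$ is smooth jointly in $s$ and the data, and $Z(s^0)=0$. At the fixed data, its derivative at $s^0$ is invertible. By the inverse function theorem with parameters, for all nearby data the values $Z(s)$ with $s\in[-1,1]^q$ near $s^0$ cover a fixed cube around $0$. The set $\mathcal K$ is compact, and there are finitely many choices of $q$ and of the words. Hence there is $c>0$ such that $\exp Z$ is a product of $2q$ factors of the required form whenever $\norm Z_*\le c$. For $\norm Z_*\le1$, split $\exp Z$ into $\lceil1/c\rceil$ equal factors.
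\end{proof}

\subsection{Proof of Lemma~\ref{lem:clusters}}

\begin{proof}
The $D_0+1$ intervals $(\delta,3\delta]$ with $\delta=3^{-2},\ldots,3^{-D_0-2}$ are disjoint. Choose one that does not contain the distance of any eigenvalue from $\ii\Gamma$. Since $\ad Y$ is a derivation, the bracket of generalized eigenvectors with eigenvalues $\nu$ and $\nu'$ lies in the generalized eigenspace of $\nu+\nu'$. For vectors from $\fr e_j$ and $\fr e_{j'}$, this sum is within $2\delta$ of $\ii(j+j')$. If it is an eigenvalue, the choice of $\delta$ puts it within $\delta$ of that point. This proves the inclusion.

Let $\chi$ be the characteristic polynomial of $\ad Y$, and let $R(\zeta,t)=(\chi(\zeta)-\chi(t))/(\zeta-t)$. This is a polynomial with bounded coefficients, of degree less than $D_0$ in $t$. By the Cayley--Hamilton theorem,
\[ \Pi_j=\frac1{2\pi\ii}\oint_{|\zeta-\ii j|=2\delta}\frac{R(\zeta,\ad Y)}{\chi(\zeta)}\,d\zeta . \]
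Every eigenvalue is at distance at least $\delta$ from the contour, so $|\chi(\zeta)|\ge\delta^{D_0}$ there. This bounds the coefficients when $|j|\le M+1$. For all other $j$ we have $\Pi_j=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:levi}} \label{app:levi}

\begin{proof}
By compactness, it suffices to find a bound near each $b_0\in\mathcal B$. For a bracket $b$ and a linear right inverse $\sigma$ of the projection, put
\[ F(x,y)=b(\sigma x,\sigma y)-\sigma[x,y]\in\R^q . \]
Let $\partial$ be given by the formula for the Chevalley--Eilenberg differential on $\R^q$-valued cochains of $\fr s$, with $x$ acting by $b(\sigma x,\cdot)$. The Jacobi identity gives $\partial F=0$. Replacing $\sigma$ by $\sigma+\beta$, where $\beta\colon\fr s\to\R^q$ is linear, replaces $F$ by $F+\partial\beta+\mathcal{O}(\norm\beta^2)$.

By Levi's theorem, $b_0$ admits a right inverse $\sigma_0$ with $F=0$. Let $\partial_0$ be the corresponding differential. Whitehead's second lemma states that its second cohomology vanishes. Hence there are linear maps $A_1,A_2$ with $\partial_0A_1+A_2\partial_0=\mathrm{id}$ on $2$-cochains. The step $\sigma\mapsto\sigma-A_1F$ replaces $F$ by
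\[ F-\partial A_1F+\mathcal{O}(\norm F^2)=(\partial_0-\partial)A_1F+A_2(\partial_0-\partial)F+\mathcal{O}(\norm F^2). \]
In a small neighborhood of $(b_0,\sigma_0)$, this step at least halves $\norm F$ and moves $\sigma$ by $\mathcal{O}(\norm F)$. If $b$ is close enough to $b_0$, the iteration that starts at $\sigma_0$ stays in that neighborhood. It converges to a right inverse with $F=0$, which is the required homomorphism.
\end{proof}

\end{document}
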